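\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\MV}{\mathrm{MV}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arccosh}{arccosh}

\title{One Real Vector per Conjugate Pair: A Half-Size Block\\ Power Method for Large Real Skew-Symmetric Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

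\begin{document}
\maketitle

\begin{abstract}
To compute $s$ dominant conjugate eigenpairs of a real skew-symmetric matrix $S$ of order $n$, subspace iteration multiplies $S$ by at least $2s$ real vectors per step. We prove that, in exact arithmetic, $s$ Gaussian vectors suffice, regardless of multiplicities and gaps among the wanted nonzero eigenvalues. With $s+p$ vectors and $p\ge1$, the resulting structure-preserving method satisfies the mean-square error bounds of subspace iteration with $2(s+p)$ vectors, with the same constants. A version with polynomial constants holds for general real matrices whose wanted conjugate pairs are separated from the real axis in the pseudospectral sense. We also show that the skew-symmetric power method, deflated after a single iteration from each fresh Gaussian start, has residual singular values distributed exactly as those of the complex randomized SVD of a matrix of half the order. Finally, for a fixed ratio $\gamma>1$ between wanted and unwanted moduli, we prove that the best adaptive randomized algorithm needs $(1+o(1))\,s\log(\sqrt n/\delta)/\arccosh\gamma$ products in the worst case to find the dominant invariant subspace to Frobenius accuracy $\delta\le1/2$, whenever this number is $o(n)$. The Krylov form of our method attains this count, and symmetric matrices require asymptotically twice as many products.
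\end{abstract}

\section{Introduction}

Let $S\in\R^{n\times n}$ be large and skew-symmetric, $S^T=-S$. The nonzero eigenvalues of the problem
\begin{equation}\label{pro}
Sx=\lambda x,\qquad \|x\|=1,
\end{equation}
form conjugate pairs $\pm\mi\sigma_j$ with $\sigma_1\ge\sigma_2\ge\cdots$. We want the $s$ dominant pairs and their eigenvectors. The matrix is accessed only through products with real vectors, and the number of these products is our measure of cost. Applications to control, model reduction and wave propagation are surveyed in \cite{Huang,Zheng}.

For dense matrices, skew-symmetry halves the size of \eqref{pro}. Ward and Gray \cite{Ward} reduce it to a bidiagonal singular value decomposition (SVD) of order about $n/2$. Kressner and Mataigne \cite{KM} obtain a problem of half the size from the polar factor of $S$. Neither reduction is available for large $S$. For that case, Huang and Jia \cite{Huang} develop a skew-symmetric Lanczos bidiagonalization, and a Riemannian method is proposed in \cite{Riem}. Zheng \cite{Zheng} introduces the skew-symmetric power (SSP) method, which applies $S$ and $S^T$ in turn to one real vector. Two consecutive iterates approximate the real and imaginary parts of a dominant eigenvector, so one sequence delivers a whole pair. Zheng obtains further pairs by deflation and asks for a block variant. She also points out that Wilkinson's related method for general real matrices \cite[pp.~579--581]{Wilkinson} came without a quantitative analysis.

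Subspace iteration with $2s$ vectors is a block method for \eqref{pro}, but it gives up the economy of the SSP method. To keep that economy, one should take a block $G\in\R^{n\times\ell}$ with $\ell$ close to $s$ and use two consecutive iterates,
\begin{equation}\label{Wk}
\W_k=\range[\,S^kG,\ S^{k+1}G\,].
\end{equation}
This is subspace iteration started from $[G,SG]$. The theory of randomized subspace iteration \cite{Gu,HMT,MM,TW} does not cover this start, whose second half is a function of its first half. The idea of treating a Krylov matrix as a starting block is used by Meyer, Musco and Musco \cite{MMM} and by Chen et al.\ \cite{Chen}. Their bounds involve gaps between wanted singular values, unless the matrix is first perturbed. Shao \cite{Shao} gives a structural bound for small blocks in the symmetric case and conjectures a probabilistic bound that is robust to clusters.

We show that one real vector per conjugate pair is enough without any such gaps, and that in the worst case skew-symmetry saves no more than this. All results are for exact arithmetic.
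\begin{enumerate}
\item Suppose that $\sigma_s>0$ and that $G$ is Gaussian with $\ell>s$ columns. Then $[G,SG]$ satisfies the basic mean-square estimate for $2\ell$ independent Gaussian vectors, with the same constant (Theorem~\ref{thm:start}). This gives a block SSP method with the error bounds of subspace iteration at half the products per iteration. For $\ell=s$ the rates are the same with high probability, and the constants are polynomial (Theorem~\ref{thm:conv}).
\item For a general real matrix, one vector for each wanted conjugate pair and one for each wanted real eigenvalue suffice. Compared with subspace iteration, the only new spectral parameter is a pseudospectral distance from those pairs to the real axis (Theorem~\ref{thm:general}).
\item Zheng's deflation scheme needs no convergence to be useful. With one iteration from a fresh Gaussian vector for each pair, its residual singular values have exactly the distribution produced by the complex randomized SVD of a matrix of half the order (Theorem~\ref{thm:law}).
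\item For a fixed gap ratio between wanted and unwanted eigenvalues, we determine the worst-case cost of the dominant invariant subspace, including its leading constant, as long as that cost is $o(n)$. It is half the cost for symmetric matrices (Theorem~\ref{thm:opt}).
\end{enumerate}
The closest earlier lower bound that we know is due to Simchowitz, El Alaoui and Recht \cite{SER}. It has order $s\log n/\sqrt{\mathrm{gap}}$ for symmetric matrices whose order is a sufficiently large polynomial in $s$ and $1/\mathrm{gap}$. Related bounds for low-rank approximation are tight up to a constant for rank one \cite{BN} and up to logarithmic factors for general rank \cite{Zhang}. Bounds of these kinds cannot distinguish skew-symmetric from symmetric matrices.

Section~\ref{sec:pre} fixes notation and lists the results that we quote. Section~\ref{sec:block} presents and analyzes the block method, Section~\ref{sec:defl} treats deflation, and Section~\ref{sec:opt} proves optimality. Section~\ref{sec:ex} gives examples on the sharpness of the bounds, and Section~\ref{sec:con} concludes.

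\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_F$ for the Frobenius norm, $M^\dagger$ for the pseudoinverse, $\sigma_{\min}(M)$ for the smallest singular value, and $(M_1;M_2)$ for $M_1$ stacked on $M_2$. A Gaussian matrix has independent $N(0,1)$ entries. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

Put $m=\lfloor n/2\rfloor$. There are orthonormal vectors $u_1,v_1,\ldots,u_m,v_m$ and numbers $\sigma_1\ge\cdots\ge\sigma_m\ge0$ such that
\begin{equation}\label{planes}
Sv_j=\sigma_ju_j,\qquad Su_j=-\sigma_jv_j;
\end{equation}
see \cite{Huang}. The vectors $x_{\pm j}=(u_j\pm\mi v_j)/\sqrt2$ are eigenvectors for $\pm\mi\sigma_j$. We call $\sigma_1,\ldots,\sigma_m$ the \emph{moduli} of $S$. Each occurs twice among the singular values. Rotating the basis $u_j,v_j$ within its plane preserves \eqref{planes}.

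The dominant invariant subspace is $\mathcal X_s=\spn\{u_j,v_j:j\le s\}$. Gaussian matrices are orthogonally invariant, so in the analysis we may use the basis $v_1,u_1,v_2,u_2,\ldots$, in which
\begin{equation}\label{split}
S=\diag(S_1,S_2),\qquad S_1=\diag(\sigma_1J,\ldots,\sigma_sJ),\qquad
J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\end{equation}
We denote by $E_j$ the matrix formed by columns $2j-1$ and $2j$ of $I_{2s}$.

\begin{proposition}\label{prop:quoted}
The following facts are known.
\begin{enumerate}
\item If $M$ is $a\times b$ Gaussian with $a\ge b$, then $\E\|M\|\le\sqrt a+\sqrt b$. With probability at least $1-2e^{-t^2/2}$, all singular values of $M$ are within $\sqrt b+t$ of $\sqrt a$ {\rm\cite{DS}}.
\item If $M$ is $a\times a$ Gaussian, then $\Prob(\|M^{-1}\|\ge t)\le C\sqrt a/t$ {\rm\cite{SST}}.
\item If $M$ is $a\times a$ Gaussian, then $\|M\pm M^T\|/\sqrt{2a}\to2$ in probability as $a\to\infty$ {\rm\cite[Chapter~5]{BS}}.
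\item If $f$ is a nonzero homogeneous polynomial of degree $d\ge1$ on $\R^a$ and $g\in\R^a$ is Gaussian, then
$\Prob\big(\dist(g,f^{-1}(0))\le t\|g\|\big)\le Cdat$ for all $t>0$ {\rm\cite{BCL}}.
\end{enumerate}
\end{proposition}

\section{A block SSP method with one vector per conjugate pair}\label{sec:block}

The basis in \eqref{Wk} becomes ill conditioned as $k$ grows. Algorithm~\ref{alg:block} therefore generates $\W_k$ through orthonormal bases. Its update is a block implicit restart with zero shift, whose relation to subspace iteration is well known \cite{Lehoucq}.

\begin{algorithm}[ht]
\caption{The block SSP method}\label{alg:block}
\begin{enumerate}
\item Draw a Gaussian $G\in\R^{n\times\ell}$. Form an orthonormal basis $Q_0$ of $\range[G,SG]$, and form $SQ_0$.
\item {\bf For} $k=0,1,\ldots$
\item \quad Compute an orthonormal basis $Z_k$ of $\range\big((I-Q_kQ_k^T)SQ_k\big)$, and form $SZ_k$.
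\item \quad Set $P_k=[Q_k,Z_k]$ and compute the eigenpairs of $H_k=P_k^T(SP_k)$.
\item \quad Compute an orthonormal basis $Y_k$ of $\range(P_k^TSQ_k)$.
\item \quad Set $Q_{k+1}=P_kY_k$ and $SQ_{k+1}=(SP_k)Y_k$.
\item {\bf End for}
\end{enumerate}
\end{algorithm}

By induction, $\range Q_k=\W_k$ and
\[
\range P_k=\W_k+S\W_k=\W_k+\range(S^{k+2}G).
\]
Hence $Z_k$ has at most $\ell$ columns. After $2\ell$ initial products, an iteration uses at most $\ell$ products. The matrix $H_k$ is real and skew-symmetric, and we denote its moduli by $\rho_{1,k}\ge\rho_{2,k}\ge\cdots$. The Ritz values $\pm\mi\rho_{j,k}$ are purely imaginary. For $\rho_{j,k}>0$, the real and imaginary parts of a Ritz vector are orthogonal and equally long. Since $SP_k$ is stored, residual norms cost no further products.

The analysis rests on a lemma about two correlated Gaussian vectors. Its proof uses integration by parts, as in the classical treatment of inverse Wishart moments \cite{Haff}. The point is that the term created by a skew-symmetric correlation has a favorable sign.

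\begin{lemma}\label{lem:pair}
Let $d$ be even, and let $x,y\in\R^d$ be centered and jointly Gaussian. Suppose that $\E xx^T=\E yy^T=I$ and that $K=\E xy^T$ is skew-symmetric. Put $Y=[x,y]$ and $\Gamma=Y^TY$. If $d\ge4$, then
\begin{equation}\label{pair}
\E\tr\Gamma^{-1}\le\frac2{d-3}.
\end{equation}
If $d=2$, then $\Prob(\sigma_{\min}(Y)\le t)\le2t$ for all $t>0$.
\end{lemma}

\begin{proof}
After an orthogonal change of coordinates, $K=\diag(c_1J^T,\ldots,c_{d/2}J^T)$ with $0\le c_i\le1$. Then $Y$ is a stack of independent $2\times2$ blocks $Y_i$, and $x^TKy=\sum_ic_i\det Y_i$.

Let $d\ge4$. We may assume that all $c_i<1$. Indeed, one can replace $Y$ by $\sqrt{1-t}\,Y+\sqrt t\,Y'$, with $Y'$ an independent Gaussian matrix, and apply Fatou's lemma as $t\to0$. The density of $Y_i$ is now proportional to
\begin{equation}\label{dens}
\exp\left(-\frac{\|Y_i\|_F^2-2c_i\det Y_i}{2(1-c_i^2)}\right).
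\end{equation}
The density of $Y$ is bounded by a multiple of an isotropic Gaussian density, so $\tr\Gamma^{-1}$ is integrable for $d\ge4$.

Put $V=Y\Gamma^{-1}$ and $\Pi=VY^T$. With $\varepsilon=J^T$, we have
\[
\frac{\partial V_{ia}}{\partial Y_{jb}}=(\delta_{ij}-\Pi_{ij})(\Gamma^{-1})_{ab}-V_{ib}V_{ja},
\qquad
\E Y_{ia}Y_{jb}=\delta_{ij}\delta_{ab}+K_{ij}\varepsilon_{ab}.
\]
We apply Gaussian integration by parts to the identity $2=\tr(Y^TV)$. To justify this, first replace $\Gamma$ by $\Gamma+tI$ and then let $t\to0$; the derivatives are dominated by a multiple of $\tr\Gamma^{-1}$.

The first part of the covariance contributes $(d-2)\tr\Gamma^{-1}-\|V\|_F^2=(d-3)\tr\Gamma^{-1}$. The second part contributes $2(V^TKV)_{12}=2x^TKy/\det\Gamma$. Therefore
\begin{equation}\label{stein}
2=(d-3)\,\E\tr\Gamma^{-1}+2\sum_ic_i\,\E\frac{\det Y_i}{\det\Gamma}.
\end{equation}
Changing the sign of one row of $Y_i$ preserves $\Gamma$ and $\|Y_i\|_F$ and reverses the sign of $\det Y_i$. By \eqref{dens}, the configuration with $\det Y_i>0$ has at least as large a density as its mirror image. Every term of the sum in \eqref{stein} is thus nonnegative, and \eqref{pair} follows.

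For $d=2$, consider the vectors
\[
a=\tfrac12(x_1+y_2,\ x_2-y_1),\qquad b=\tfrac12(x_1-y_2,\ x_2+y_1).
\]
They are independent, with covariances $\frac12(1+c_1)I$ and $\frac12(1-c_1)I$. Since $\|Y\|_F^2=2(\|a\|^2+\|b\|^2)$ and $\det Y=\|a\|^2-\|b\|^2$, we have $\sigma_{\min}(Y)=\big|\|a\|-\|b\|\big|$. The density of $\|a\|$ is at most $\sqrt{2/e}<1$. Conditioning on $b$ proves the last assertion.
\end{proof}

\begin{theorem}\label{thm:start}
Let $S$ have the form \eqref{split} with $\sigma_s>0$, and let $G\in\R^{n\times\ell}$ be Gaussian, where $\ell=s+p$ and $p\ge0$. Write $[G,SG/\sigma_s]=(\Omega_1;\Omega_2)$, where $\Omega_1$ has $2s$ rows. Then $\Omega_1$ has full row rank almost surely, so that
\begin{equation}\label{graph}
\range(I;F)\subseteq\W_0,\qquad F=\Omega_2\Omega_1^\dagger.
\end{equation}
If $p\ge1$, then for every fixed real matrix $M$ with $n-2s$ columns and every $j\le s$,
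\begin{equation}\label{key}
\E\|MFE_j\|_F^2\le\frac{2}{2p-1}\|M\|_F^2.
\end{equation}
If $p=0$ and $0<\eta<1$, then $\|F\|_F^2\le64ns^3/\eta^3$ with probability at least $1-\eta$.
\end{theorem}

\begin{proof}
Let $G_j=(g^T;h^T)$ consist of rows $2j-1$ and $2j$ of $G$. The corresponding rows of $\Omega_1$ are $[G_j,d_jJG_j]$, where $d_j=\sigma_j/\sigma_s\ge1$.

Condition on the other rows of $G$. The other $2s-2$ rows of $\Omega_1$ annihilate a subspace of $\R^{2\ell}$ of dimension $d=2p+2$. Choose a basis $B$ of this subspace such that
\[
\diag(I_\ell,d_jI_\ell)\,B=(B_1;B_2)
\]
has orthonormal columns. Since $d_j\ge1$, we have $\|B\|\le1$. Moreover, $[G_j,d_jJG_j]B=[x,y]^T$, where
\[
x=B_1^Tg-B_2^Th,\qquad y=B_1^Th+B_2^Tg.
\]
Both vectors have covariance $I$, and $\E xy^T=B_1^TB_2-B_2^TB_1$ is skew-symmetric. Thus Lemma~\ref{lem:pair} applies, and in particular $\Gamma$ is nonsingular almost surely.

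By construction, $\Omega_1(BY\Gamma^{-1})=E_j$. As $j$ is arbitrary, $\Omega_1$ has full row rank. The minimum norm property of the pseudoinverse gives
\begin{equation}\label{loo}
\|\Omega_1^\dagger E_j\|_F^2\le\|BY\Gamma^{-1}\|_F^2\le\tr\Gamma^{-1}.
\end{equation}

Next write $\Omega_1^\dagger E_j=(X_1;X_2)$ in blocks of $\ell$ rows. Put $T=S_2/\sigma_s$, and let $\widehat G$ consist of the last $n-2s$ rows of $G$. Then $MFE_j=M\widehat GX_1+MT\widehat GX_2$, and $\widehat G$ is independent of $\Omega_1$. The conditional expectation of $\|MFE_j\|_F^2$ given $\Omega_1$ is
\[
\|M\|_F^2\|X_1\|_F^2+\|MT\|_F^2\|X_2\|_F^2+2\tr(M^TMT)\tr(X_1^TX_2).
\]
The last term vanishes because $T$ is skew-symmetric. Since $\|T\|\le1$, we obtain
\begin{equation}\label{tail}
\E\big(\|MFE_j\|_F^2\mid\Omega_1\big)\le\|M\|_F^2\,\|\Omega_1^\dagger E_j\|_F^2.
\end{equation}
For $p\ge1$, inequalities \eqref{pair}, \eqref{loo} and \eqref{tail} prove \eqref{key}.

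For $p=0$, use Lemma~\ref{lem:pair} with $t=\eta/(4s)$ for each $j$. By \eqref{loo} and a union bound, $\|\Omega_1^\dagger\|_F^2\le32s^3/\eta^2$ with probability at least $1-\eta/2$. By \eqref{tail} and Markov's inequality, $\|F\|_F^2\le(2n/\eta)\|\Omega_1^\dagger\|_F^2$ with probability at least $1-\eta/2$. The claim follows.
\end{proof}

\begin{rem}\label{rem:gauss}
If $(\Omega_1;\Omega_2)$ is instead a Gaussian matrix with $2\ell$ columns, the same proof applies with $K=0$, and \eqref{key} becomes an equality. That equality underlies the usual mean-square bounds \cite{HMT,TW}. So this estimate loses nothing when half of the independent vectors are replaced by $SG$.
\end{rem}

Convergence bounds now follow by the standard arguments for subspace iteration \cite{Gu,HMT}, which we include. Angles with $x_{\pm j}$ refer to the complexification of $\W_k$.

\begin{theorem}\label{thm:conv}
Let $\sigma_s>0$, and run Algorithm~\ref{alg:block} with $\ell=s+p$. Suppose first that $p\ge1$. For $j\le s$ and $k\ge1$ put
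\[
\epsilon_{j,k}=\frac{2}{2p-1}\sum_{i>s}\Big(\frac{\sigma_i}{\sigma_j}\Big)^{2k}.
\]
Then $\rho_{j,k}\le\sigma_j$, and
\begin{align}
\E\tan^2\angle(x_{\pm j},\W_k)&\le\epsilon_{j,k},\qquad
\E\,\frac{\sigma_j-\rho_{j,k}}{\sigma_j}\le j\,\epsilon_{j,k},\label{rates}\\
\E\max_{j\le s}\frac{\sigma_j-\rho_{j,k}}{\sigma_j}&\le\frac1{2k}\log\Big(1+\frac{2sn}{2p-1}\Big),\label{gapfree}\\
\E\|(I-Q_kQ_k^T)S\|_F^2&\le\Big(1+\frac{2s}{2p-1}\Big(\frac{\sigma_{s+1}}{\sigma_s}\Big)^{2k-2}\Big)\,2\sum_{i>s}\sigma_i^2,\label{frob}\\
\E\|(I-Q_kQ_k^T)S\|^{2k}&\le\Big(1+\frac{2s}{2p-1}\Big)\,2\sum_{i>s}\sigma_i^{2k}.\label{spec}
\end{align}
If $p=0$, let $0<\eta<1$ and $\mu^2=64ns^3/\eta^3$. With probability at least $1-\eta$, for all $j\le s$ and $k\ge1$,
\[
\tan\angle(x_{\pm j},\W_k)\le\mu\Big(\frac{\sigma_{s+1}}{\sigma_j}\Big)^k,\qquad
0\le\frac{\sigma_j-\rho_{j,k}}{\sigma_j}\le\min\Big\{\frac{\mu^2}2\Big(\frac{\sigma_{s+1}}{\sigma_j}\Big)^{2k},\ \frac{\log(1+\mu^2)}{2k}\Big\}.
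\]
\end{theorem}

\begin{proof}
By \eqref{graph}, $\W_k$ contains $\range(I;F_k)$, where $F_k=S_2^kFS_1^{-k}$. Note that
\begin{equation}\label{Fk}
\|F_kE_j\|_F=\sigma_j^{-k}\|S_2^kFE_j\|_F.
\end{equation}
For $p\ge1$, \eqref{key} therefore gives $\E\|F_kE_j\|_F^2\le2\epsilon_{j,k}$. Applying $(I;F_k)$ to the first $2s$ coordinates of $x_{\pm j}$, we get
\begin{equation}\label{d1}
\tan^2\angle(x_{\pm j},\W_k)\le\tfrac12\|F_kE_j\|_F^2.
\end{equation}

The number $\rho_{j,k}$ is the $2j$th singular value of $H_k$. It is at most $\sigma_j$, because $H_k$ is a compression of $S$. It is at least the $2j$th singular value of $SQ_k$, because $\range(SQ_k)\subseteq\range P_k$. Put $E=[E_1,\ldots,E_j]$. Every vector $w$ in the $2j$-dimensional subspace $\range(E;F_kE)$ of $\W_k$ satisfies $\|Sw\|^2\ge\sigma_j^2\|w\|^2/(1+\|F_kE\|^2)$. Hence
\begin{equation}\label{d2}
1-\rho_{j,k}/\sigma_j\le\tfrac12\sum_{i\le j}\|F_kE_i\|_F^2.
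\end{equation}
Taking expectations in \eqref{d1} and \eqref{d2} proves \eqref{rates}.

For a nonzero $y\in\range(E;FE)$, the sequence $\|S^iy\|^2=y^T(S^TS)^iy$ is log-convex in $i$. Thus
\[
\frac{\|S^{k+1}y\|}{\|S^ky\|}\ge\Big(\frac{\|S^ky\|}{\|y\|}\Big)^{1/k}\ge\sigma_j(1+\|F\|^2)^{-1/(2k)}.
\]
The vectors $S^ky$ fill a $2j$-dimensional subspace of $\W_k$, so
\begin{equation}\label{d3}
1-\rho_{j,k}/\sigma_j\le\frac1{2k}\log(1+\|F\|^2).
\end{equation}
Jensen's inequality and \eqref{key} with $M=I$ give \eqref{gapfree}.

Let $\Pi=I-Q_kQ_k^T$. Since $\Pi(I;0)=-\Pi(0;F_k)$, for every $i\ge1$ we have
\[
\|\Pi S^i\|_F^2\le\|F_kS_1^i\|_F^2+\|S_2^i\|_F^2.
\]
The case $i=1$, with \eqref{key} and \eqref{Fk}, gives \eqref{frob}. Jensen's inequality shows that $\|Sx\|^k\le\|S^kx\|$ for unit vectors $x$, so $\|\Pi S\|^k\le\|\Pi S^k\|$. The case $i=k$ then gives \eqref{spec}.

For $p=0$, insert $\|F\|_F\le\mu$ into \eqref{Fk}--\eqref{d3}.
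\end{proof}

\begin{rem}
For $\ell=s=1$, the space $\W_k$ is spanned by two consecutive SSP iterates, and we recover the rates in \cite{Zheng}. For general $s$, the $j$th pair converges at the rate $\sigma_{s+1}/\sigma_j$, and the eigenvalue bound decays as the square of the eigenvector bound. Neither $\sigma_1/\sigma_s$ nor the gaps among $\sigma_1,\ldots,\sigma_s$ enter the constants. Bounds \eqref{gapfree} and \eqref{spec} need no gap at all.
\end{rem}

Algorithm~\ref{alg:block} can also be run on an arbitrary real matrix $A$. It then generates $\W_k=\range[A^kG,A^{k+1}G]$ and is a block form of Wilkinson's method. Its analysis follows Demmel's approach \cite{Demmel} of bounding a condition number through the distance to ill-posed inputs.

\begin{theorem}\label{thm:general}
Let $\Pi$ be a real spectral projector of $A\in\R^{n\times n}$ of rank $d$. Let $Y$ be an orthonormal basis of $\range\Pi^T$, and suppose that $A_1=Y^TAY$ is nonsingular. Suppose also that the first $2s\ge2$ columns $Y_c$ of $Y$ satisfy $Y_c^TA=A_cY_c^T$, where
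\[
\beta=\min_{x\in\R}\sigma_{\min}(A_c-xI)>0.
\]
Run Algorithm~\ref{alg:block} on $A$ with $\ell=d-s$, and let $0<\eta<1$. With probability at least $1-\eta$, for all $k\ge0$ and all unit vectors $x\in\range\Pi$,
\begin{equation}\label{general}
\dist(x,\W_k)\le\frac{C\sqrt n\,d^3}{\eta^4}\,\frac{\|A\|}{\beta}\,\|A^k(I-\Pi)\|\,\|A_1^{-k}\|.
\end{equation}
\end{theorem}

\begin{proof}
Scale so that $\|A\|=1$; then $\beta\le1$. Split $G=[G',G'']$, where $G'$ has $s$ columns. The matrix $G_c=Y_c^TG'$ is $2s\times s$ Gaussian. Put $\Omega_c=[G_c,A_cG_c]$ and $f(G_c)=\det\Omega_c$.

The polynomial $f$ is homogeneous of degree $2s$. It is not identically zero. To see this, take $A_c$ in real Schur form and $G_c=[e_1,e_3,\ldots,e_{2s-1}]$. After its columns are interleaved, $\Omega_c$ is block upper triangular. Its $2\times2$ diagonal blocks are nonsingular because $A_c$ has no real eigenvalue.

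Let $y$ be a unit left singular vector for $\sigma_{\min}(\Omega_c)$, and put $M=[y,A_c^Ty]$. The product of the two singular values of $M$ is $\dist(A_c^Ty,\spn\{y\})\ge\beta$, and $\|M\|\le\sqrt2$. Hence $\sigma_{\min}(M)\ge\beta/\sqrt2$. Also $\|M^TG_c\|_F=\sigma_{\min}(\Omega_c)$. The matrix $G_c-MM^\dagger G_c$ is annihilated by $M^T$, so it is a zero of $f$. In the Frobenius norm this gives
\[
\dist(G_c,f^{-1}(0))\le\sqrt2\,\sigma_{\min}(\Omega_c)/\beta.
\]
By item 4 of Proposition~\ref{prop:quoted}, the left-hand side is at least $c\eta\|G_c\|_F/s^3$ with probability at least $1-\eta/5$. The chi-square bound $\Prob(\|G_c\|_F^2\le2s^2t)\le(et)^{s^2}$ shows that $\|G_c\|_F\ge cs\sqrt\eta$ with probability at least $1-\eta/5$. On these two events,
\begin{equation}\label{Oc}
\sigma_{\min}(\Omega_c)\ge c\beta\eta^{3/2}/s^2.
\end{equation}

Now put $\Omega=[G',AG',G'']$ and $\Omega_1=Y^T\Omega\in\R^{d\times d}$. An orthogonal transformation depending only on $G'$ brings $\Omega_1$ to the form
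\[
\begin{pmatrix}K&B_1\\0&B_2\end{pmatrix},\qquad \sigma_{\min}(K)\ge\sigma_{\min}(\Omega_c),
\]
where $(B_1;B_2)$ is Gaussian, and is absent if $d=2s$. By items 1 and 2 of Proposition~\ref{prop:quoted}, outside three events of probability at most $\eta/5$ each,
\[
\|B_1\|\le C\sqrt{d/\eta},\qquad\|B_2^{-1}\|\le C\sqrt d/\eta,\qquad\|\Omega\|\le C\sqrt{n/\eta}.
\]
Together with \eqref{Oc}, these give $\|\Omega\|\|\Omega_1^{-1}\|\le C\sqrt n\,d^3/(\beta\eta^4)$.

Finally, $X=\Pi Y$ satisfies $\Pi=XY^T$, $Y^TX=I$ and $AX=XA_1$. The columns of
\[
A^k\Omega\Omega_1^{-1}A_1^{-k}=X+A^k(I-\Pi)\Omega\Omega_1^{-1}A_1^{-k}
\]
lie in $\W_k$. Multiply this identity by $Y^Tx$ and use $XY^Tx=x$ to obtain \eqref{general}.
\end{proof}

\begin{rem}
If $\Pi$ belongs to the $d$ eigenvalues of largest modulus, the last two factors in \eqref{general} are those that govern subspace iteration with $d$ vectors. The condition $\beta>0$ says only that $A_c$ has no real eigenvalue. Multiple and defective eigenvalues are allowed, and no eigenvector condition number of $A_c$ appears.
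\end{rem}

\section{The SSP method with deflation after a single iteration}\label{sec:defl}

In \cite{Zheng}, the SSP method is run to convergence, and the term $\tilde\sigma(\tilde u\tilde v^T-\tilde v\tilde u^T)$ is then subtracted from the matrix. Algorithm~\ref{alg:defl} makes the same subtraction after one iteration, with $\tilde u=w_j$, $\tilde v=-z_j/\|z_j\|$ and $\tilde\sigma=\|z_j\|$. It uses $2\ell$ products with $S$ and returns, in factored form, the skew-symmetric matrix $S-R_\ell$ of rank at most $2\ell$.

\begin{algorithm}[ht]
\caption{One SSP iteration per conjugate pair}\label{alg:defl}
\begin{enumerate}
\item Set $R_0=S$.
\item {\bf For} $j=1,\ldots,\ell$
\item \quad Draw a new Gaussian vector $g_j$. If $R_{j-1}g_j=0$, set $R_j=R_{j-1}$ and skip steps 4 and 5.
\item \quad Set $w_j=R_{j-1}g_j/\|R_{j-1}g_j\|$ and $z_j=R_{j-1}w_j$.
\item \quad Define $R_j=R_{j-1}-(z_jw_j^T-w_jz_j^T)$ implicitly.
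\item {\bf End for}
\end{enumerate}
\end{algorithm}

The vectors $w_j$ need not be close to any invariant plane. Nevertheless, the distribution of the error can be identified exactly.

\begin{theorem}\label{thm:law}
Let $\Sigma=\diag(\sigma_1,\ldots,\sigma_m)$, and let $\Psi\in\mathbb C^{m\times\ell}$ have independent standard complex Gaussian entries. Let $\Pi_j$ be the orthogonal projector onto the span of the first $j$ columns of $\Sigma\Psi$. Then the moduli of $R_0,\ldots,R_\ell$ have the same joint distribution as the singular values of $(I-\Pi_0)\Sigma,\ldots,(I-\Pi_\ell)\Sigma$. In particular, if $\ell=s+p$ with $s\le m$ and $p\ge1$, then
\begin{equation}\label{law}
\E\|R_\ell\|_F^2\le\Big(1+\frac sp\Big)\min_{\operatorname{rank}B\le2s}\|S-B\|_F^2.
\end{equation}
\end{theorem}

\begin{proof}
We show that both sequences of lists are Markov chains with the same transition law. They start at the same list, and the zero list is absorbing for both.

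Suppose that $R_{j-1}\ne0$. Skew-symmetry gives $w_j^TR_{j-1}w_j=0$, and therefore
\begin{equation}\label{proj}
R_j=(I-w_jw_j^T)R_{j-1}(I-w_jw_j^T).
\end{equation}
Let $D=\diag(d_1,\ldots,d_m)$ contain the moduli of $R_{j-1}$, and take a basis \eqref{planes} for this matrix. The vector $w_j$ lies in its range. We rotate the basis in each plane so that $w_j=\sum_ia_iu_i$ with $a_i\ge0$. Conditionally on the past,
\begin{equation}\label{weights}
a_i^2=\frac{d_i^2\xi_i}{\sum_td_t^2\xi_t},
\end{equation}
where the $\xi_i$ are independent and identically distributed exponential variables. They are the squared lengths of the projections of $g_j$ onto the planes.

Use the basis $u_1,\ldots,u_m,v_1,\ldots,v_m$, omitting a zero row and column if $n$ is odd. Then \eqref{proj} reads
\[
R_{j-1}=\begin{pmatrix}0&D\\-D&0\end{pmatrix},\qquad
R_j=\begin{pmatrix}0&(I-aa^T)D\\-D(I-aa^T)&0\end{pmatrix}.
\]
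So the moduli of $R_j$ are the singular values of $(I-aa^T)D$.

On the complex side, put $B_j=(I-\Pi_j)\Sigma$. Then $B_j=(I-qq^H)B_{j-1}$, where $q$ is the normalization of $B_{j-1}\psi_j$ and $\psi_j$ is the $j$th column of $\Psi$. Let $B_{j-1}=UDV^H$ be an SVD. The vector $U^Hq$ is proportional to $DV^H\psi_j$, so the absolute values $a_i$ of its entries have the conditional law \eqref{weights}. The phases of these entries form a diagonal unitary matrix, which commutes with $D$. Hence $B_j$ also has the singular values of $(I-aa^T)D$. This proves the first assertion.

For \eqref{law}, split $\Sigma=\diag(\Sigma_1,\Sigma_2)$ and $\Psi=(\Psi_1;\Psi_2)$ after $s$ rows. As in \cite{HMT}, the relation $B_\ell\Psi\Psi_1^\dagger=0$ implies
\[
\|B_\ell\|_F^2\le\|\Sigma_2\Psi_2\Psi_1^\dagger\|_F^2+\|\Sigma_2\|_F^2.
\]
The squared distance from a row of $\Psi_1$ to the span of the other rows is a gamma variable of shape $p+1$, whose reciprocal has mean $1/p$. The sum of these $s$ reciprocals is $\|\Psi_1^\dagger\|_F^2$. Thus $\E\|B_\ell\|_F^2\le(1+s/p)\|\Sigma_2\|_F^2$. Multiplying by two gives \eqref{law}.
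\end{proof}

\begin{rem}
Applied directly to $S$, the randomized SVD uses $4\ell$ products to form an approximation of rank $2\ell$, and its error factor is $1+2s/(2p-1)$ \cite{HMT}. Algorithm~\ref{alg:defl} achieves a smaller factor with one product per unit of rank, and it preserves skew-symmetry. Its products, however, must be carried out one after another. Theorem~\ref{thm:law} may be read as a counterpart, in distribution, of the size reductions in \cite{KM,Ward} that needs no factorization of $S$.
\end{rem}

\section{The optimal number of matrix-vector products}\label{sec:opt}

We now allow any randomized algorithm that chooses each real vector to be multiplied as a measurable function of the earlier products and a random seed. All other computation is free.

Fix $\gamma>1$. Let $\MV_{\rm skew}(n,s,\delta)$ be the least number of products with which some algorithm does the following. For every skew-symmetric $S\in\R^{n\times n}$ with $\sigma_s>0$ and $\sigma_s\ge\gamma\sigma_{s+1}$, it returns with probability at least $2/3$ a subspace $\mathcal Y$ of dimension $2s$ such that
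\[
\|\sin\Theta(\mathcal Y,\mathcal X_s)\|_F\le\delta.
\]
Here $\Theta$ denotes the diagonal matrix of principal angles. Define $\MV_{\rm sym}(n,s,\delta)$ in the same way for symmetric matrices with $|\lambda_{2s}|>0$ and $|\lambda_{2s}|\ge\gamma|\lambda_{2s+1}|$. In that case the eigenvalues are ordered by decreasing modulus, and $\mathcal X_s$ belongs to the first $2s$ of them.

\begin{theorem}\label{thm:opt}
Fix $\gamma>1$ and let $n\to\infty$. Let $s\ge1$ and $0<\delta\le1/2$ depend on $n$, put $L=\log(\sqrt n/\delta)$, and assume that $sL=o(n)$. Then
\[
\MV_{\rm skew}=(1+o(1))\frac{sL}{\arccosh\gamma},\qquad
\MV_{\rm sym}=(1+o(1))\frac{2sL}{\arccosh\gamma}.
\]
The first count is attained by Rayleigh--Ritz extraction from $\W_0+\cdots+\W_k$, with block size $\ell=(1+o(1))s$.
\end{theorem}

The proof uses two lemmas. The first controls the extraction step independently of $\|S\|$.

\begin{lemma}\label{lem:rr}
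Let $S=\diag(S_1,S_2)$ be skew-symmetric or symmetric, with $S_1$ nonsingular of order $2s$ and $\sigma_{\min}(S_1)\ge\gamma\|S_2\|$. Let a subspace $\mathcal K$ contain $\range(I;F)$, where $\|F\|^2\le(\sqrt\gamma-1)/(\sqrt\gamma+1)$. Then the real subspace $\mathcal Y\subseteq\mathcal K$ belonging to the $2s$ Ritz values of largest modulus satisfies
\[
\|\sin\Theta(\mathcal Y,\mathcal X_s)\|_F\le\frac{2\|F\|_F}{1-\gamma^{-1/2}}.
\]
\end{lemma}

\begin{proof}
Let $X=(X_1;X_2)$ be an orthonormal basis of $\mathcal Y$, and put $T=X^TSX$. The compression of $S$ to $\range(I;F)$ is
\[
(I+F^TF)^{-1/2}(S_1+F^TS_2F)(I+F^TF)^{-1/2}.
\]
Its smallest singular value is at least $\sigma_{\min}(S_1)(1-\|F\|^2)/(1+\|F\|^2)\ge\sigma_{\min}(S_1)/\sqrt\gamma$. Enlarging the subspace cannot decrease the $2s$th singular value of the compression. Hence $\|S_2\|\|T^{-1}\|\le\gamma^{-1/2}$.

Put $D=X_2-FX_1$. The columns of $(0;D)$ lie in $\mathcal K$, and those of $SX-XT$ are orthogonal to $\mathcal K$. Thus $D^TX_2=D^TS_2X_2T^{-1}$, and
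\[
\|D\|_F^2=\tr(D^TS_2X_2T^{-1})-\tr(D^TFX_1)\le\|D\|_F\big(\gamma^{-1/2}\|X_2\|_F+\|F\|_F\big).
\]
It follows that $\|X_2\|_F\le\|D\|_F+\|F\|_F\le\gamma^{-1/2}\|X_2\|_F+2\|F\|_F$. Since $\|X_2\|_F=\|\sin\Theta(\mathcal Y,\mathcal X_s)\|_F$, this is the claim.
\end{proof}

The second lemma will show that the growth produced by $q$ products must be shared among the wanted directions. Its proof uses the classical matrix Blaschke factor.

\begin{lemma}\label{lem:nil}
Let $N\in\mathbb C^{q\times q}$ be strictly upper triangular, with $\|N\|\le\vartheta$ and $\vartheta>1$. For $r\le q$, the product of the $r$ largest singular values of $(I-N)^{-1}$ is at most $\vartheta^q(\vartheta-1)^{-r}$.
\end{lemma}

\begin{proof}
Put $K=N/\vartheta$ and $M=(\vartheta I-K)(I-\vartheta K)^{-1}$. For every $x$,
\[
\|(\vartheta I-K)x\|^2-\|(I-\vartheta K)x\|^2=(\vartheta^2-1)(\|x\|^2-\|Kx\|^2)\ge0.
\]
So all singular values of $M$ are at least one. Their product is $|\det M|=\vartheta^q$, and hence the product of the $r$ largest is at most $\vartheta^q$. Finally, $(I-N)^{-1}=(\vartheta I-K)^{-1}M$ and $\|(\vartheta I-K)^{-1}\|\le(\vartheta-1)^{-1}$.
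\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
\emph{Upper bounds.} Take $p=0$ if $s\le\log n$, and $p=\lceil s/\log n\rceil$ otherwise. Then $\ell=s+p=(1+o(1))s$. By Theorem~\ref{thm:start}, the matrix $F$ in \eqref{graph} satisfies $\|F\|_F^2\le Cn\log^3n$ with probability at least $2/3$.

Let $T_k$ be the Chebyshev polynomial of degree $k$. The polynomial $\phi(z)=\mi^kT_k(-\mi\gamma z/\sigma_s)$ has real coefficients. It satisfies $\|\phi(S_2)\|\le1$ and $\|\phi(S_1)^{-1}\|\le1/T_k(\gamma)$. The space $\mathcal K=\W_0+\cdots+\W_k$ contains $\phi(S)\W_0$. It therefore contains $\range(I;\widetilde F)$, where
\[
\widetilde F=\phi(S_2)F\phi(S_1)^{-1},\qquad\|\widetilde F\|_F\le2e^{-k\arccosh\gamma}\|F\|_F.
\]
By Lemma~\ref{lem:rr}, accuracy $\delta$ is reached with $k=(L+O(\log\log n))/\arccosh\gamma$. Forming $\mathcal K$ and the compression of $S$ to it takes at most $(k+2)\ell$ products, which proves the first upper bound.

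For symmetric matrices, start from $2\ell$ independent Gaussian vectors and use $\phi(z)=T_k(\gamma z/|\lambda_{2s}|)$. Remark~\ref{rem:gauss} and the same argument give the second upper bound.

\smallskip
\emph{Lower bounds.} We treat both cases together. Put $(\zeta,r)=(\mi,s)$ in the skew-symmetric case and $(\zeta,r)=(1,2s)$ in the symmetric case. Suppose that for some fixed $\epsilon\in(0,1)$ and infinitely many $n$ an algorithm succeeds with
\[
q_0=\lfloor(1-\epsilon)rL/\arccosh\gamma\rfloor
\]
products. Choose constants $\vartheta>\theta>e^{\arccosh\gamma}$ such that
\begin{equation}\label{choice}
(1-\epsilon)\log\vartheta<\arccosh\gamma,
\end{equation}
and put $\omega=\theta+\theta^{-1}>2\gamma$.

Let $n'=n-2s$ and $W=(M+\zeta^2M^T)/\sqrt{2n'}$, where $M$ is $n'\times n'$ Gaussian. Put $D=\diag(D_1,W)$, where $D_1=\omega\diag(J,\ldots,J)$ in the skew-symmetric case and $D_1=\omega I_{2s}$ in the symmetric case. The input is $UDU^T$, with $U$ an independent Haar orthogonal matrix. By item 3 of Proposition~\ref{prop:quoted}, it meets the gap condition with probability $1-o(1)$.

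We append a basis of the output to the queries, discard linearly dependent queries, and pad if necessary. The algorithm then makes $q=q_0+2s=o(n)$ linearly independent queries, whose span contains its output. Let $x_j$ be the $j$th query multiplied by $U^T$. We call the first $2s$ coordinates of a vector its head, and the others its tail.

\smallskip
\emph{Step 1: removing the rotation.} We generate $U$ only as far as it is needed, as in \cite{Chewi,Shamir}. Let $g_1,\ldots,g_q$ be independent $N(0,I_n/n')$ vectors, independent of $W$.

Before query $j$, the map $U$ has been defined on $\mathcal M=\spn\{g_i,Dx_i:i<j\}$. Conditionally on $W$ and the past, it is a uniformly distributed isometry from $\mathcal M^\perp$ onto $(U\mathcal M)^\perp$. Choose a unit vector $z\perp U\mathcal M$ such that the query lies in $U\mathcal M+\spn\{z\}$. The vector $U^Tz$ is uniform on the unit sphere of $\mathcal M^\perp$, so we may take it to be the normalized projection of $g_j$ onto $\mathcal M^\perp$. This determines $x_j$, and
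\begin{equation}\label{span}
x_j\in\mathcal L_j=\spn\{g_1,\ldots,g_j,Dx_1,\ldots,Dx_{j-1}\}.
\end{equation}
To answer the query we need $UDx_j$. If $Dx_j\notin\mathcal L_j$, we map its normalized component orthogonal to $\mathcal L_j$ to a freshly drawn uniform unit vector orthogonal to $U\mathcal L_j$. This construction reproduces the law of the experiment, and $W$ enters it only through the products $Dx_j$.

\smallskip
\emph{Step 2: the tails.} We inductively replace each $x_j$ by a combination of $x_1,\ldots,x_j$, without changing their span, so that the tails $o_1,\ldots,o_j$ are orthonormal. Suppose that this has been done up to $j$. Write
\[
Wo_j=\xi_j+\sum_{i\le j}\Lambda_{ij}o_i,\qquad\xi_j\perp o_1,\ldots,o_j.
\]
Since $W^T=\zeta^2W$, we have $\Lambda_{ij}=\zeta^2\xi_i^To_j$ for $i<j$.

Condition on everything generated before $Wo_j$ is evaluated. By orthogonal invariance and independence of entries, the compression of $W$ to $\{o_1,\ldots,o_{j-1}\}^\perp$ is again a Gaussian ensemble of the same type, with the same entry variances. Thus $\xi_j$ is a centered Gaussian vector on $\{o_1,\ldots,o_j\}^\perp$, with variance $1/n'$ in each direction. The number $\Lambda_{jj}$ is zero in the skew-symmetric case and $N(0,2/n')$ in the symmetric case.

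The vector $y_j=Dx_j-\sum_{i\le j}\Lambda_{ij}x_i$ has tail $\xi_j$, and $\mathcal L_{j+1}$ is spanned by $g_1,\ldots,g_{j+1},y_1,\ldots,y_j$. Since $3q<n'$ for large $n$, the tails of these spanning vectors are linearly independent almost surely. A vector of $\mathcal L_{j+1}$ is therefore determined by its tail. Hence the tail of $x_{j+1}$ is not in $\spn\{o_1,\ldots,o_j\}$, and the induction continues.

Collect the vectors into matrices $X=(X_1;X_2)=[x_1,\ldots,x_q]$, $G=(G_1;G_2)=[g_1,\ldots,g_q]$ and $\Xi=[\xi_1,\ldots,\xi_q]$. By \eqref{span},
\begin{equation}\label{rec}
X=GB_0+(DX-X\Lambda)B,\qquad X_2=G_2B_0+\Xi B,\qquad X_2^TX_2=I,
\end{equation}
for real matrices $B_0$ and $B$ of order $q$. Here $B$ is strictly upper triangular and $\Lambda$ is upper triangular.

Let $R$ be an upper triangular matrix with new independent $N(0,1/n')$ entries. The $j$th column of $\Xi+X_2R$ is $N(0,I/n')$, conditionally on the past and on the earlier columns of $R$. Consequently $\sqrt{n'}\,[G_2,\ \Xi+X_2R]$ is an $n'\times2q$ Gaussian matrix. Completing $R$ to a full matrix and using Jensen's inequality gives $\E\|R\|\le2\sqrt{q/n'}$. Since $q=o(n)$ and $q\to\infty$, item 1 of Proposition~\ref{prop:quoted} and the Gaussian tail bound show that, with probability $1-o(1)$,
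\[
\big\|[G_2,\Xi]^T[G_2,\Xi]-I\big\|=o(1),\qquad\max_j|\Lambda_{jj}|=o(1),\qquad\|G_1\|\le C\sqrt{q/n}.
\]
On this event, \eqref{rec} gives $\|(B_0;B)\|\le1+o(1)$ and $\|\Xi^TX_2-B\|=o(1)$. The matrix $\Xi^TX_2$ is strictly upper triangular, and $\zeta^2\Xi^TX_2$ is the off-diagonal part of $\Lambda$. Hence
\begin{equation}\label{near}
\|B_0\|,\ \|B\|\le1+o(1),\qquad\|\Lambda-\zeta^2B\|=o(1).
\end{equation}

\smallskip
\emph{Step 3: the heads.} In the skew-symmetric case, identify $\R^{2s}$ with $\mathbb C^s$ so that $J$ becomes multiplication by $\mi$. This increases $\|G_1\|$ by a factor of at most $\sqrt2$. In both cases $X_1$ and $G_1$ now have $r$ rows, and $D_1$ acts as the scalar $\zeta\omega$. The head of the first relation in \eqref{rec} reads
\[
X_1(I-\zeta\omega B+\Lambda B)=G_1B_0.
\]
Since $\omega=\theta+\theta^{-1}$, the matrix in parentheses equals $(I-\zeta\theta^{-1}B)(I-N)$, where
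\[
N=\zeta\theta B-(I-\zeta\theta^{-1}B)^{-1}(\Lambda-\zeta^2B)B.
\]
This matrix is strictly upper triangular. By \eqref{near}, the inverse of $I-\zeta\theta^{-1}B$ is bounded, and $\|N\|\le\vartheta$ for large $n$. We have
\[
X_1=G_1B_0\,(I-N)^{-1}(I-\zeta\theta^{-1}B)^{-1}.
\]
Lemma~\ref{lem:nil} therefore gives
\begin{equation}\label{vol}
\det(X_1X_1^H)^{1/2}\le\big(\kappa\sqrt{q/n}\big)^r\vartheta^q,
\end{equation}
where $\kappa$ depends only on $\theta$ and $\vartheta$.

\smallskip
\emph{Step 4: conclusion.} With probability at least $2/3-o(1)$, the input meets the gap condition, the algorithm succeeds, and \eqref{vol} holds. In that event $U^T\mathcal Y=\range(I;T)$, where $\|T\|_F=\|\tan\Theta(\mathcal Y,\mathcal X_s)\|_F\le2\delta$.

This subspace lies in $\range X$, so $(I;T)=XV$ in real coordinates for a real matrix $V$. Since $X_2$ has orthonormal columns, $\|V\|_F\le2\delta$. Select the $r$ columns $V'$ of $V$ for which $X_1V'=I_r$ in the coordinates of Step 3. By the inequality of arithmetic and geometric means, the singular values of $V'$ have product at most $(2\delta/\sqrt r)^r$. Hence \eqref{vol} yields
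\[
1=|\det(X_1V')|\le\Big(2\kappa\,\frac{\delta}{\sqrt n}\sqrt{\frac qr}\Big)^r\vartheta^q.
\]
Taking logarithms, we find
\[
L\le\frac qr\log\vartheta+\frac12\log\frac qr+\log(2\kappa).
\]
But $q/r\le(1-\epsilon)L/\arccosh\gamma+2$ and $L\to\infty$. This contradicts \eqref{choice}.
\end{proof}

\section{Examples}\label{sec:ex}

The following examples are worked out exactly. They show how far the results of Section~\ref{sec:block} can be improved.

\begin{example}[The constant]
Let $n=2m$, $\sigma_1=\cdots=\sigma_m>0$ and $p\ge1$. In the proof of Theorem~\ref{thm:start}, $B$ is then an orthonormal basis of the whole null space of the other rows, and $T$ is orthogonal. So \eqref{loo} and \eqref{tail} are equalities. The null space is invariant under $(a;b)\mapsto(-b;a)$, so $K$ is orthogonal. Hence $\Gamma$ is $I_2$ times a chi-square variable with $2p+2$ degrees of freedom, and
\[
\E\|MFE_j\|_F^2=\frac{2}{2p}\|M\|_F^2.
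\]
The denominator $2p-1$ in \eqref{key} thus cannot be replaced by any number larger than $2p$.
\end{example}

\begin{example}[The block size]
If $\sigma_1=\cdots=\sigma_s>\sigma_{s+1}$, then $S_1^2$ is a multiple of the identity. Every block Krylov space generated by $\ell$ vectors then projects onto a subspace of $\mathcal X_s$ of dimension at most $2\ell$. So $\ell\ge s$ is necessary. For a symmetric matrix whose dominant eigenvalue has multiplicity $2s$, the projection has dimension at most $\ell$, and a block of half size fails.
\end{example}

\begin{example}[The distance to the real axis]
Let $A=\diag(I_2+\beta J,\frac12)$ with $0<\beta\le1$, and take $d=2$ and $s=1$. The parameter in Theorem~\ref{thm:general} is this $\beta$. For $G=(g;h)$ with $g\in\R^2$, the space $\W_k$ contains $A^k(A-I)G$. The tangent of the angle between this vector and the dominant plane is
\[
\frac{|h|}{2\|g\|}\cdot\frac1\beta\cdot2^{-k}(1+\beta^2)^{-k/2}.
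\]
The last two factors are $\|A^k(I-\Pi)\|$ and $\|A_1^{-k}\|$. Since $\W_k$ is also a plane, the factor $1/\beta$ in \eqref{general} cannot be removed.
\end{example}

\section{Conclusion}\label{sec:con}

We have answered the question in \cite{Zheng} on a block SSP method. From a Gaussian start, one real vector per conjugate pair gives the convergence rates of subspace iteration with twice as many vectors. With any positive oversampling it also gives the same mean-square constants, whatever the gaps among the wanted eigenvalues. The principle extends to general real matrices with a constant governed by the distance to the real axis. With deflation after a single iteration, it becomes an exact equivalence in distribution with a complex problem of half the order. For a fixed gap ratio and a cost of $o(n)$ products, the Krylov form of the block method is asymptotically optimal, and skew-symmetry saves a factor of exactly two in the leading term of the worst-case cost.

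We have not analyzed rounding errors or carried out numerical experiments. It would be useful to know how the truncation of $Z_k$ to $\ell$ columns behaves in finite precision. Our results also leave open the leading constant when the gap ratio tends to one or the cost is proportional to $n$.

\end{document}
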